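# Optimal Convergence Rates for Nash Equilibrium Seeking in Potential Games with Unknown Private Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies equilibrium seeking in smooth convex potential games in which each player receives its gradient of iteration $k$ after a private delay of at most $Dk^\alpha$. For $\alpha<1$, Huang and Hu proved that the potential gap can be made $O(k^{-(1-\alpha)})$. We propose an algorithm that attains $O(k^{-2(1-\alpha)})$. Without retuning, it also attains $O(1/\log^2k)$ for $\alpha=1$ and $O(1/(\log\log k)^2)$ for $\alpha>1$. The players do not communicate, choose their step sizes individually, and do not need to know $D$, $\alpha$, or the smoothness constant. In high dimension, no deterministic first-order method has a better order in any of the three regimes, even if it is centralized and knows the delays.

## I. INTRODUCTION

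In a potential game, one function records how every player's cost responds to a unilateral deviation [2]. If this function is convex and smooth, the Nash equilibria (NEs) are its minimizers. Players with immediate gradient feedback can then drive the potential to its minimum at the accelerated rate $O(1/k^2)$.

Acceleration is harder to retain when feedback is late. A player observes its own delays but not those of the others, so it cannot tell whether its movements are making another player's information obsolete. Huang and Hu [1] studied this problem for delays bounded by $Dk^\alpha$. Their main theorem gives $O(k^{-(1-\alpha)})$ for $\alpha<1$, which is the unaccelerated rate $O(1/k)$ even for bounded delays. We ask whether players who neither communicate nor know a delay bound can match a central coordinator who knows all the delays.

*Related Work:* Convergence in continuous games under growing delays was established in [3], [4]. For zero-sum games with unknown delays, Esposito et al. [5] obtained an optimal averaged duality gap, of the order of the maximal backlog divided by $k$. Their extension to player-dependent delays has the players tell each other which feedback they have received.

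In centralized smooth convex optimization with a fixed delay $\tau$, the optimal order is $(\tau/k)^2$ [6]; see [7] for lower bounds under more general information patterns. Attia et al. [8] obtained accelerated rates for unknown delays, using a server that holds the query point fixed and discards stale gradients. The method of Gürbüzbalaban et al. [9] updates at every iteration and is optimal up to logarithmic factors for unconstrained problems with a fixed, known delay.

If $D$ and $\alpha$ were common knowledge, our rates would follow from the waiting scheme of [6]: everyone holds still until all feedback must have arrived. The main theorem of [1] does not assume this knowledge, and neither do we. Without it, a player cannot know when the others have finished waiting.

We borrow several ideas. Playing a running average is the anytime online-to-batch conversion [10]. Pairing dual averaging with a squared-norm step is due to Nesterov [11]. Enlarging the optimistic step with the delay appears in [9], [12], [13]. We also use a feedback queue as in [4], error feedback as in [14], and individually adaptive step sizes in the spirit of [15].

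*Our Contributions:* Under the assumptions of [1], we obtain the following orders for the potential gap.

| Delay exponent | Huang and Hu [1] | This paper (tight) |
|---|---|---|
| $0\le\alpha<1$ | $k^{-(1-\alpha)}$ | $k^{-2(1-\alpha)}$ |
| $\alpha=1$ | $\log\log k/\log k$ | $1/\log^2k$ |
| $\alpha>1$ | $\log\log\log k/\log\log k$ | $1/(\log\log k)^2$ |

The three rows use three different step-size rules in [1], whereas one algorithm covers them here (Theorem 2). Its basic version satisfies a finite-time bound of order $(\tau/k)^2$ for the actions actually played, where $\tau-1$ is the largest delay so far (Theorem 1). To our knowledge, these are the first optimal accelerated rates for non-communicating players with unknown private delays. The main new ingredient is a local test that tells a player when to slow down, and which controls the harm that fast players do to slow ones.

*Basic Notations:* Each player's space has a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. For profiles, $\|x\|^2=\sum_i\|x^i\|^2$, and hence $\|g\|_*^2=\sum_i\|g^i\|_*^2$. The letter $C$ denotes an absolute constant that may change between occurrences.

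## II. PRELIMINARIES

### A. Problem setup

Player $i\in\{1,\dots,N\}$ chooses $x^i\in\mathcal X_i\subset\mathbb R^{n_i}$ to minimize $J_i(x^i;x^{-i})$. Let $\mathcal X=\prod_i\mathcal X_i$.

**Assumption 1.** Each $\mathcal X_i$ is nonempty, compact, and convex.

**Assumption 2.** There is a convex differentiable $\Phi:\mathcal X\to\mathbb R$ with $\nabla_i\Phi=\nabla_iJ_i$ for all $i$ and $\|\nabla\Phi(x)-\nabla\Phi(x')\|_*\le L\|x-x'\|$ on $\mathcal X$.

We omit players with a single action and work in the affine hull of each $\mathcal X_i$, restricting norms and gradients to its directions. This does not increase $L$, and it gives $\mathcal X$ a nonempty interior.

Since $\mathcal X$ is a product, the first-order conditions show that the NEs are exactly the minimizers of $\Phi$. Fix a minimizer $x_*$ and put
$$\Delta(x)=\Phi(x)-\Phi(x_*),\qquad \bar\Delta=\max_{\mathcal X}\Delta .$$
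No player can gain more than $\Delta(x)$ by deviating from $x$.

At iteration $k\ge1$ the profile $x_k$ is played. The time-stamped gradient $g^i_k=\nabla_i\Phi(x_k)$ is delivered to player $i$ at the end of iteration $k+d^i_k$. Players observe nothing else. The delays are nonnegative integers and may be chosen adversarially.

**Assumption 3.** There are $D>0$ and $\alpha\ge0$ such that $d^i_k\le Dk^\alpha$ for all $i,k$.

### B. Mirror map, proximal step, and their properties

Player $i$ has a continuous strongly convex regularizer $\psi_i$ on $\mathcal X_i$, normalized to have modulus $1$ and minimum $0$. Its mirror map is
$$\nabla\psi_i^*(z)=\arg\max_{x\in\mathcal X_i}\{\langle z,x\rangle-\psi_i(x)\}.$$
From its own data, the player picks $R_i$ with $R_i\ge\operatorname{diam}\mathcal X_i$ and $R_i^2\ge\max\psi_i$. It also picks an arbitrary $\ell_i>0$ as a guess for $L$. For the analysis, define
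$$R^2=\sum_iR_i^2,\qquad \rho=\max_i\max\Big\{\frac{\ell_i}L,\frac L{\ell_i}\Big\},\qquad \varepsilon(r)=\rho^3\big(LR^2r^2+\bar\Delta r^3\big).$$
Constants in $O(\cdot)$ depend only on $D$, $\alpha$, and upper bounds for $\rho$, $LR^2$, and $\bar\Delta$. We use three standard facts.

**Lemma 1.**

(i) $\|\nabla\psi_i^*(z)-\nabla\psi_i^*(z')\|\le\|z-z'\|_*$.

(ii) For $x,x'\in\mathcal X$,
$$\|\nabla\Phi(x)-\nabla\Phi(x')\|_*^2\le L\langle\nabla\Phi(x)-\nabla\Phi(x'),x-x'\rangle .$$

(iii) Let $\kappa>0$, let $u$ minimize $\langle g,\cdot\rangle+\frac\kappa2\|v-\cdot\|^2$ over $\mathcal X_i$, and put $p=v-u$. There is a subgradient $q$ of $\frac12\|\cdot\|^2$ at $p$ such that
$$\langle g,u-x\rangle\le\kappa\langle q,u-x\rangle\qquad\text{for all }x\in\mathcal X_i .$$
It satisfies $\|q\|_*=\|p\|$ and $\langle q,p\rangle=\|p\|^2$.

*Proof.* Part (i) is the duality between strong convexity and smoothness. Part (iii) is the first-order optimality condition together with the usual description of the subdifferential of $\frac12\|\cdot\|^2$.

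Part (ii) is the Baillon–Haddad inequality, which holds on $\mathcal X$ for the following reason. Take interior points $x,x'$ and mollify $\Phi$ near the segment joining them. The gradient difference becomes $A(x-x')$, where the averaged Hessian $A$ is symmetric and $0\le\langle Aw,w\rangle\le L\|w\|^2$. By Cauchy–Schwarz,
$$\langle A(x-x'),w\rangle^2\le L\|w\|^2\langle A(x-x'),x-x'\rangle .$$
Maximize over $\|w\|\le1$, pass to the limit in the mollification, and extend to the boundary by continuity. ∎

In the Euclidean case, $u$ is the projection of $v-g/\kappa$ onto $\mathcal X_i$, and $q=v-u$.

## III. NASH EQUILIBRIUM SEEKING WITH PRIVATE DELAYS

### A. A single phase

Play is divided into phases. Within a phase, iterations are numbered from $1$, and only feedback generated in that phase is used.

Each player reads its gradients in their original order, at most one per iteration. It maintains a time scale $H$, takes an optimistic step proportional to $1/H$, and performs dual averaging with a step proportional to $1/H^2$. It doubles $H$ when its own feedback falls too far behind, or when a counter $W$ of its own activity becomes too large.

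The patience $\theta$ and the fallback $\bar x$ below are needed only in Section IV.

---

**Algorithm 1: One Phase (Player $i$, index omitted)**

**Input:** length $T$, starting action $x_0$, patience $\theta\in[1,\infty]$, fallback action $\bar x$.

**Initialize:** $\eta=32/T$, $\lambda=\eta\ell_i$, $s=0$, $z=0$, $H=1$, $W=0$.

**At iteration $t=1,\dots,T$:**

1. If $g_{s+1}$ has been delivered, set $s\leftarrow s+1$. If $s$ has just increased and the player was active at iteration $s$, set
$$h_s=g_s+\omega_s,\qquad z\leftarrow z-h_s,\qquad W\leftarrow W+\|h_s\|_*^2/(\lambda H)^2 .$$
2. If $t-s>H$ or $W>1024HR_i^2$, set $H\leftarrow2H$ and $W\leftarrow0$. In either case, record the current values as $s_t,z_t,H_t$ and put $\kappa_t=\lambda H_t$.
3. Choose $u_t$ by the first applicable rule.
   - *Retired.* If $t-s_t>\theta$, set $u_t=\bar x$.
   - *Waiting.* If $s_t=0$, set $u_t=x_0$.
   - *Active.* Otherwise set
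   $$v_t=\nabla\psi_i^*\Big(\frac{z_t}{16\kappa_tH_t}\Big),\qquad u_t\in\arg\min_{u\in\mathcal X_i}\Big\{\langle g_{s_t},u\rangle+\frac{\kappa_t}2\|v_t-u\|^2\Big\}.$$
   With $q_t$ from Lemma 1(iii), store $\omega_t=\kappa_tq_t-g_{s_t}$, and set $W\leftarrow W+\|v_t-u_t\|^2$.
4. Play $x_t=(x_{t-1}+\eta u_t)/(1+\eta)$.

**Return:** $\frac1T\sum_{t=1}^Tx_t$.

---

We call $\sigma_t=t-s_t$ the player's *lag*.

**Lemma 2.** The lag is nondecreasing, $1\le\sigma_t\le H_t$, and $\sigma_t\le1+\max_{r\le t}d_r$.

*Proof.* We have $\sigma_1=H_1=1$, and each iteration increases the lag by $0$ or $1$. Step 2 therefore maintains $\sigma_t\le H_t$. If the lag increases at $t$, the gradient with index $r=s_t+1$ is still undelivered. Then $r+d_r\ge t$, so $\sigma_t=t-r+1\le1+d_r$. ∎

Thus a player is first waiting, then active, then retired, and the last two periods may be empty. The following estimate is the core of the paper.

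**Proposition 1.** Let Assumptions 1 and 2 hold, and let all players run Algorithm 1 with the same $T$. Fix $1\le K\le T$. Suppose that $\sigma^i_t\le\tau$ whenever $t\le K$ and player $i$ is not retired at $t$. Let $c\in\mathcal X$ satisfy $c^i=\bar x^i$ for every player that has retired by iteration $K$. Then
$$\Delta(x_K)+\frac{32}T\sum_{t=1}^K\Delta(x_t)\le2\Delta(x_0)+33\Delta(c)+C\varepsilon(\tau/T).\tag{1}$$

*Proof.* See Appendices A and B. ∎

Delays cost an amount proportional to the total squared variation of the gradients. The counter limits a player's contribution to this variation to a term linear in its $H$. Once $H\ge2\tau$, the same counter certifies a negative regret term quadratic in $H$. Their sum is bounded in terms of $\tau$, whatever time scales the players reach.

### B. Convergence rate of the actual play

Define algorithm $\mathcal A_0$ as follows. The players play an arbitrary profile $\xi_1$ at iteration $1$. For $n=1,2,\dots$, they play $\xi_n$ at iteration $2^n$ and then run phase $n$ on iterations $2^n+1,\dots,2^{n+1}-1$. This phase is Algorithm 1 with $T=2^n-1$, $x_0=\xi_n$, and $\theta=\infty$. Its return value is $\xi_{n+1}$.

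**Theorem 1.** Let Assumptions 1 and 2 hold, and let the players follow $\mathcal A_0$. For arbitrary delays and every $k\ge1$, with $\tau_k=1+\max_{i,\,t\le k}d^i_t$,
$$\Phi(x_k)-\Phi(x_*)\le C\rho^3\Big[LR^2\Big(\frac{\tau_k}k\Big)^2+\bar\Delta\Big(\frac{\tau_k}k\Big)^3\Big].\tag{2}$$
In particular, under Assumption 3 with $\alpha<1$, the gap is $O(k^{-2(1-\alpha)})$.

*Proof.* See Appendix C. ∎

The bound has no explicit dependence on $N$, and poor guesses $\ell_i$ affect only the factor $\rho^3$. For $\alpha<1/2$ the gaps are summable. In that case each player has bounded regret in self-play, even against its sequence of best responses.

## IV. NASH EQUILIBRIUM SEEKING WITH DELAYS OF UNKNOWN ORDER

### A. One algorithm for all delay exponents

For $\alpha\ge1$, a delay can outlast a phase. On the subsequence of iterations $2,4,8,\dots$, however, linear delays become bounded and polynomial delays become linear. We use these iterations to run a slower copy of the algorithm, whose recommendation serves as the fallback.

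Players need not agree on when to fall back. Proposition 1 permits any subset of them to retire, at different times and without notice.

Algorithm $\mathcal A_m$ produces an action $x_k$ and a recommendation $y_k$ at each iteration. For $\mathcal A_0$, set $y_k=x_k$.

---

**Algorithm 2: $\mathcal A_m$ for $m\ge1$ (Player $i$, index omitted)**

**Initialize:** create a copy of $\mathcal A_{m-1}$, choose any $\xi_1\in\mathcal X_i$, and play $x_1=y_1=\xi_1$.

**For $n=1,2,\dots$:**

1. At iteration $k=2^n$, perform iteration $n$ of the copy, obtaining its action $x'_n$ and recommendation $y'_n$. Play $x_k=x'_n$ and set $y_k=\xi_n$. Pass $g_k$ to the copy when it is delivered.
2. On iterations $2^n<k<2^{n+1}$, run Algorithm 1 with
$$T=2^n-1,\qquad x_0=\xi_n,\qquad\theta=2^n/n,\qquad\bar x=y'_n .$$
Set $y_k=x_k$ on these iterations, and let $\xi_{n+1}$ be the return value.

---

**Theorem 2.** Let Assumptions 1–3 hold, and let the players follow $\mathcal A_2$. Then
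$$\Phi(y_k)-\Phi(x_*)=\begin{cases}O\big(k^{-2(1-\alpha)}\big),&0\le\alpha<1,\\ O\big(1/\log^2k\big),&\alpha=1,\\ O\big(1/(\log\log k)^2\big),&\alpha>1.\end{cases}$$
Moreover, $x_k=y_k$ unless $k$ is a power of two, and the whole sequence $(x_k)$ converges to the NE set.

*Proof.* See Appendix C. ∎

### B. Optimality of the rates

The next bound adapts the classical chain quadratic [17] and the argument that delays limit the number of sequential queries [6], [7]. We include it to certify tightness and claim no novelty for its method. Let
$$t_1=1,\qquad t_{j+1}=t_j+\lfloor Dt_j^\alpha\rfloor+1,\qquad \pi_k=\max\{j:t_j\le k\}.$$

**Theorem 3.** Fix $k$. Let $\mathcal X_i$ be the centered Euclidean ball of diameter $R_i$ in $\mathbb R^{2k+1}$, and let $d^i_t=\lfloor Dt^\alpha\rfloor$. Consider any deterministic method, possibly centralized and informed of all parameters, that computes $x_t$ and $y_t$ from feedback delivered before iteration $t$. There is a game satisfying Assumption 2, with $\bar\Delta\le LR^2/2$, for which
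$$\Phi(y_k)-\Phi(x_*)\ge\frac{LR^2}{32\pi_k^2}.$$
Here $\pi_k$ is $O(k^{1-\alpha})$, $O(\log k)$, or $O(\log\log k)$ for $\alpha<1$, $\alpha=1$, or $\alpha>1$, respectively.

*Proof.* See Appendix D. ∎

For a constant delay $d$, we have $\pi_k=\lceil k/(d+1)\rceil$. Hence, for $\rho=1$ and $k\ge d+1$, bound (2) is tight on these games up to an absolute constant.

## V. CASE STUDY: ROUTING GAMES

In the routing model of [1], player $i$ divides a demand $S_i$ among $P_i$ routes. The vector of its route latencies is its block of the gradient of the Beckmann potential, whose minimizers are the Wardrop equilibria. This potential is convex and smooth when the edge latencies are nondecreasing and Lipschitz. Our proofs use only the identity $g_k^i=\nabla_i\Phi(x_k)$, so they cover this model.

With the $\ell_1$ norm, one can take
$$\psi_i(x)=S_i\sum_{p=1}^{P_i}[x]_p\log\frac{P_i[x]_p}{S_i},\qquad R_i^2=S_i^2\max\{4,\log P_i\}.$$
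The mirror map is then a scaled softmax, and the proximal step can be computed by sorting [11]. If latency reports are delayed by $O(\sqrt k)$, Theorem 1 guarantees a potential gap $\delta$ after $O(1/\delta)$ iterations, compared with $O(1/\delta^2)$ in [1]. This compares guarantees; we report no simulations.

## VI. CONCLUSIONS

Players in a smooth convex potential game can attain the optimal centralized convergence order under every polynomial delay bound, without knowing that bound or communicating. Compared with [1], each player performs one extra proximal step per iteration and stores a number of vectors proportional to its lag. We have not optimized the numerical constants. Two questions remain: whether the method extends to noisy feedback, and whether the largest delay in (2) can be replaced by a quantile, as it can with a server [8].

## APPENDIX

### A. Technical Lemmas for a Single Player

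We use the discrete Hardy–Littlewood maximal inequality [16]. For nonnegative numbers $\gamma_1,\dots,\gamma_K$,
$$\sum_{t=1}^K(M\gamma)_t^2\le4\sum_{t=1}^K\gamma_t^2,\qquad\text{where }(M\gamma)_t=\max_{0\le s<t}\frac1{t-s}\sum_{r=s+1}^t\gamma_r .\tag{3}$$

Work in the setting of Proposition 1. Fix player $i$ and omit its index from vectors and algorithm variables. Up to iteration $K$, the player waits on $\{1,\dots,a-1\}$, is active on $I=\{a,\dots,b\}$, and is retired after $b$. Here $1\le a-1\le b\le K$. Put
$$\bar H=H_b,\qquad G_i=\max_{x\in\mathcal X_i}\langle g_1,x_0-x\rangle\ge0,\qquad Q_i=\sum_{t=1}^K\gamma_t^2,$$
where $\gamma_1=0$ and $\gamma_t=\|g_t-g_{t-1}\|_*$ for $t\ge2$.

*Waiting iterations.* For $t<a$ we have $t=\sigma_t\le\min\{\tau,\bar H\}$ and $\|g_t-g_1\|_*\le\sqrt{tQ_i}$. Therefore
$$\langle g_t,u_t-x\rangle\le G_i+R_i\sqrt{\min\{\tau,\bar H\}\,Q_i}\qquad(x\in\mathcal X_i).\tag{4}$$

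*Active iterations.* For $t\in I$, define
$$p_t=v_t-u_t,\qquad e_t=g_t-g_{s_t},\qquad h_t=\kappa_tq_t+e_t .$$
This agrees with the definition of $h_t$ in Step 1. Set $h_t=0$ for $t<a$, so that $z_t=-\sum_{r\le s_t}h_r$ for $t\le b$. Lemma 1(iii) gives
$$\langle g_t,u_t-x\rangle\le\langle h_t,u_t-x\rangle\qquad(t\in I,\ x\in\mathcal X_i).\tag{5}$$
Since $\|e_t\|_*\le\sum_{r=s_t+1}^t\gamma_r$ and $\sigma_t\le H_t$,
$$\|e_t\|_*^2\le H_t\sum_{r=s_t+1}^t\gamma_r^2\le H_tQ_i,\qquad\|e_t\|_*\le H_t(M\gamma)_t .\tag{6}$$
A given $r$ satisfies $s_t<r\le t$ for at most $\tau$ indices $t\in I$. Hence
$$E:=\sum_{t\in I}\frac{\|e_t\|_*^2}{\kappa_t}\le\frac{\tau Q_i}\lambda .\tag{7}$$
Also, $e_t-e_{t-1}=(g_t-g_{t-1})-(g_{s_t}-g_{s_{t-1}})$. Since $s_t$ advances by at most one per iteration,
$$\sum_{t=a+1}^b\|e_t-e_{t-1}\|_*^2\le4Q_i .\tag{8}$$

*The counter.* The counter is zero until Step 3 of iteration $a$. For $a\le t<b$, its increase between the tests at $t$ and $t+1$ is
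$$w_t=\|p_t\|^2+\|z_{t+1}-z_t\|_*^2/\kappa_t^2 .$$
Let $I_0=\{t:a\le t<b,\ H_{t+1}=H_t\}$ and $I_1=I\setminus I_0$.

For each value $H$ taken by $H_t$ on $I_0$, consider the last $t\in I_0$ with $H_t=H$. No doubling occurs at $t+1$, so the increments at that value up to $t$ sum to at most $1024HR_i^2$. On $I_1$, the values $H_t$ are distinct powers of two not exceeding $\bar H$, so $|I_1|\le\bar H$. Summing over the values of $H$ and using $\|p_t\|\le R_i$ gives
$$\sum_{t\in I_0}w_t\le2048\bar HR_i^2,\qquad\sum_{t\in I}\|p_t\|^2\le2049\bar HR_i^2 .\tag{9}$$

If $\bar H\ge2\tau$, the lag did not exceed $\bar H/2$ when $H$ was doubled to $\bar H$. That doubling was therefore caused by the counter, and
$$\bar H\ge2\tau\quad\Longrightarrow\quad\sum_{t=a}^{b-1}\kappa_tw_t\ge\frac{\lambda\bar H}2\cdot1024\,\frac{\bar H}2R_i^2=256\lambda\bar H^2R_i^2 .\tag{10}$$

**Lemma A.1 (Regret).**
$$\sum_{t=1}^K\langle g_t,u_t-c\rangle\le\tau G_i+\frac{2\tau Q_i}\lambda+\lambda(69\tau^2-\bar H^2)R_i^2 .$$

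*Proof.* Retired iterations contribute zero. By (4), waiting iterations contribute at most
$$\tau G_i+\tau R_i\sqrt{\tau Q_i}\le\tau G_i+\tau Q_i/\lambda+\lambda\tau^2R_i^2 .\tag{11}$$

For $t\in I$, let $\Lambda_t=16\kappa_tH_t$, and let $\tilde v_t$ minimize
$$F_t(v)=\sum_{r\le t}\langle h_r,v\rangle+\Lambda_t\psi_i(v)$$
over $\mathcal X_i$. By (5), the active iterations contribute at most
$$\sum_{t\in I}\langle h_t,\tilde v_t-c\rangle+\sum_{t\in I}\langle h_t,v_t-\tilde v_t\rangle-\sum_{t\in I}\langle h_t,p_t\rangle .\tag{12}$$

Since $\psi_i\ge0$ and $\Lambda_t$ is nondecreasing, $\min F_t\ge\langle h_t,\tilde v_t\rangle+\min F_{t-1}$, where $F_{a-1}=0$. Telescoping and using $\min F_b\le F_b(c)$ bounds the first sum in (12) by $16\lambda\bar H^2R_i^2$.

Put $P=\sum_{t\in I}\kappa_t\|p_t\|^2$, $\beta_t=\|h_t\|_*/\sqrt{\kappa_t}$ for $t\le b$, and $B=\sum_{t\in I}\beta_t^2$. Then $B\le2P+2E$. By Lemma 1(i), the monotonicity of $\kappa_t$, and $\sigma_t\le H_t$,
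$$\langle h_t,v_t-\tilde v_t\rangle\le\frac{\|h_t\|_*}{16\kappa_tH_t}\sum_{r=s_t+1}^t\|h_r\|_*\le\frac{\beta_t(M\beta)_t}{16}.$$
Cauchy–Schwarz and (3) bound the second sum by $B/8\le(P+E)/4$.

For the third sum,
$$\langle h_t,p_t\rangle=\kappa_t\|p_t\|^2+\langle e_t,p_t\rangle\ge\frac{\kappa_t}2\|p_t\|^2-\frac{\|e_t\|_*^2}{2\kappa_t}.$$
Thus (12) is at most $16\lambda\bar H^2R_i^2-P/4+3E/4$.

Every nonzero $z_{t+1}-z_t$ equals $-h_r$ for some $r\le t$, and each $r$ occurs at most once. Consequently $\sum_{t=a}^{b-1}\kappa_tw_t\le P+B\le3P+2E$, and (12) is at most
$$16\lambda\bar H^2R_i^2-\frac1{12}\sum_{t=a}^{b-1}\kappa_tw_t+E\le\lambda(68\tau^2-\bar H^2)R_i^2+E .$$
For $\bar H<2\tau$, the last inequality follows from $17\bar H^2\le68\tau^2$. Otherwise it follows from (10), because $256/12>17$. Adding (11) and applying (7) proves the lemma. ∎

**Lemma A.2 (Variation).** With the convention $u_{K+1}:=c$,
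$$V_i:=\sum_{t=1}^K\langle g_t,u_t-u_{t+1}\rangle\le G_i+CZ,\qquad Z:=\lambda\bar HR_i^2+R_i\sqrt{\bar HQ_i}.$$

*Proof.* The terms with $t<a-1$ or $t>b$ vanish. The term $t=a-1$ is at most $G_i+Z$ by (4). If $I$ is empty, we are done.

Otherwise, apply (5) with $x=u_{t+1}$. For $a\le t<b$, write $u_t-u_{t+1}=(v_t-v_{t+1})+(p_{t+1}-p_t)$. Since $b\in I_1$ and $\operatorname{diam}\mathcal X_i\le R_i$, the active terms total at most
$$\sum_{t\in I_1}R_i\|h_t\|_*+\sum_{t\in I_0}\langle h_t,v_t-v_{t+1}\rangle+\sum_{t=a}^{b-1}\kappa_t\langle q_t,p_{t+1}-p_t\rangle+\sum_{t=a}^{b-1}\langle e_t,p_{t+1}-p_t\rangle .$$
We bound these four sums in turn.

*First sum.* By (6), $R_i\|h_t\|_*\le\lambda H_tR_i^2+R_i\sqrt{H_tQ_i}$. The values $H_t$ on $I_1$ are distinct powers of two not exceeding $\bar H$, so the sum is at most $4Z$.

*Second sum.* For $t\in I_0$, Lemma 1(i) gives $\|v_t-v_{t+1}\|\le\sqrt{w_t}/H_t$. By (6), $\|h_t\|_*/H_t\le\lambda\sqrt{w_t}+(M\gamma)_t$. Using (3) and (9), the sum is at most
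$$\lambda\sum_{t\in I_0}w_t+2\sqrt{Q_i}\Big(\sum_{t\in I_0}w_t\Big)^{1/2}\le CZ .$$

*Third sum.* The subgradient inequality and $\kappa_t\le\kappa_{t+1}$ give
$$\kappa_t\langle q_t,p_{t+1}-p_t\rangle\le\tfrac12\kappa_{t+1}\|p_{t+1}\|^2-\tfrac12\kappa_t\|p_t\|^2 .$$
The sum is therefore at most $\kappa_bR_i^2/2\le Z$.

*Fourth sum.* Summation by parts turns it into
$$\langle e_b,p_b\rangle-\langle e_a,p_a\rangle-\sum_{t=a+1}^b\langle e_t-e_{t-1},p_t\rangle .$$
By (6), (8), and (9), this is at most
$$2R_i\sqrt{\bar HQ_i}+2R_i\sqrt{2049\bar HQ_i}\le CZ .\qquad∎$$

### B. Proof of Proposition 1

Vectors now denote full profiles. Let $\bar H_i$ be player $i$'s value of $\bar H$, and put $G=\sum_iG_i$ and $Q=\sum_iQ_i$. Step 4 gives $x_t-x_{t-1}=\eta(u_t-x_t)$. Everyone waits at $t=1$, so $u_1=x_1=x_0$.

*Step 1: Gradient variation.* By Lemma 1(ii) and summation by parts,
$$\begin{aligned}\frac Q{\eta L}&\le\sum_{t=2}^K\langle g_t-g_{t-1},u_t-x_t\rangle\\&=\sum_{t=1}^{K-1}\langle g_t,u_t-u_{t+1}\rangle+\sum_{t=1}^{K-1}\langle g_t,x_{t+1}-x_t\rangle+\langle g_K,u_K-x_K\rangle .\end{aligned}$$
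Convexity bounds the middle sum by $\Phi(x_K)-\Phi(x_0)$, and the last term by $\langle g_K,u_K-c\rangle+\Phi(c)-\Phi(x_K)$. Hence
$$Q\le\eta L\Big(\Delta(c)+\sum_iV_i\Big).$$
Apply Lemma A.2 with $\lambda=\eta\ell_i$, and use
$$C\eta LR_i\sqrt{\bar H_iQ_i}\le\tfrac12Q_i+\tfrac12C^2\eta^2L^2\bar H_iR_i^2 .$$
Moving $Q/2$ to the left gives
$$Q\le2\eta L\big(\Delta(c)+G\big)+C\eta^2L\sum_i(L+\ell_i)\bar H_iR_i^2 .\tag{13}$$

*Step 2: Potential gap.* By convexity,
$$\Delta(x_t)-\Delta(x_{t-1})\le\eta\langle g_t,u_t-x_t\rangle\le\eta\langle g_t,u_t-c\rangle+\eta\big(\Delta(c)-\Delta(x_t)\big).$$
Let $Y$ be the left side of (1). Sum over $t$, use $\eta K\le32$, and apply Lemma A.1:
$$Y\le\Delta(x_0)+32\Delta(c)+\eta\tau G+\frac{2\rho\tau}LQ+\eta^2\sum_i\ell_i(69\tau^2-\bar H_i^2)R_i^2 .$$
Put $\nu=5\rho\eta\tau$. Substituting (13) yields
$$Y\le\Delta(x_0)+32\Delta(c)+\nu\big(G+\Delta(c)\big)+\eta^2\sum_i\Big[69\ell_i\tau^2+C\rho\tau(L+\ell_i)\bar H_i-\ell_i\bar H_i^2\Big]R_i^2 .$$
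Each bracket is a concave quadratic in $\bar H_i$. Since $\ell_i\le\rho L$ and $(L+\ell_i)^2/\ell_i\le4\rho L$, its maximum is at most $C\rho^3L\tau^2$. Therefore
$$Y\le\Delta(x_0)+32\Delta(c)+\nu\big(G+\Delta(c)\big)+C\rho^3LR^2(\eta\tau)^2 .\tag{14}$$

*Step 3: Removing $G$.* There is $\hat x\in\mathcal X$ with $G=\langle\nabla\Phi(x_0),x_0-\hat x\rangle$. If $\nu\le1$, smoothness gives
$$\Phi(x_*)\le\Phi\big(x_0+\nu(\hat x-x_0)\big)\le\Phi(x_0)-\nu G+\tfrac12\nu^2LR^2 .$$
Thus $\nu G\le\Delta(x_0)+\nu^2LR^2/2$, and (14) implies (1).

If $\nu>1$, then $Y\le33\bar\Delta\le33\bar\Delta\nu^3\le C\varepsilon(\tau/T)$, so (1) holds in this case too. ∎

### C. Convergence Rate Analysis across Phases

Consider $\mathcal A_m$ for any $m\ge0$, and let $2^n\le k<2^{n+1}$ with $n\ge1$. For $j\le n$, let $c_j$ and $\tau^{(j)}$ satisfy the hypotheses of Proposition 1 for the part of phase $j$ up to iteration $k$. Put
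$$\delta_j=\Delta(c_j)+\varepsilon(\tau^{(j)}/2^j).$$
We have $2^j-1\ge2^{j-1}$ and $\varepsilon(2r)\le8\varepsilon(r)$. Proposition 1 and Jensen's inequality therefore give
$$\Delta(\xi_{j+1})\le\tfrac1{16}\Delta(\xi_j)+C\delta_j\quad(j<n),\qquad\Delta(y_k)\le2\Delta(\xi_n)+C\delta_n .$$
The second inequality is trivial when $k=2^n$. Iterating the first from any $n_0\in\{1,\dots,n\}$, we get
$$\Delta(y_k)\le2\cdot16^{n_0-n}\bar\Delta+C\sum_{j=n_0}^n16^{j-n}\delta_j .\tag{15}$$

*Proof of Theorem 1.* The case $k=1$ follows from $\Delta\le\bar\Delta$. Nobody retires in $\mathcal A_0$, so by Lemma 2 we may take $c_j=x_*$ and $\tau^{(j)}=\tau_k$. Then
$$\delta_j\le8^{n+1-j}\varepsilon(\tau_k/k),\qquad16^{-n}\bar\Delta\le8\varepsilon(\tau_k/k).$$
With $n_0=1$, (15) gives $\Delta(x_k)\le C\varepsilon(\tau_k/k)$, which is (2). The last claim follows from $\tau_k\le1+Dk^\alpha$. ∎

*Proof of Theorem 2.* We prove the sublinear rate for every $m\ge0$, the linear rate for every $m\ge1$, and the superlinear rate for every $m\ge2$.

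*Sublinear delays.* By Lemma 2, all lags in phase $j$ are at most $\tau^{(j)}=1+D2^{(j+1)\alpha}$. This is at most $2^j/j$ for all $j\ge n_0$, where $n_0$ depends only on $D$ and $\alpha$. Nobody retires in these phases, so we may take $c_j=x_*$. Then $\delta_j=O(4^{-(1-\alpha)j})$, and (15) gives
$$\Delta(y_k)=O(4^{-(1-\alpha)n})=O(k^{-2(1-\alpha)}).$$

*Reduction to the copy.* Let $m\ge1$. For any delays, $c_j=y'_j$ and $\tau^{(j)}=2^j/j$ satisfy the hypotheses of Proposition 1. With this choice, $\delta_j=\Delta(y'_j)+O(j^{-2})$. Take $n_0=1$ in (15). The initial term and the terms with $j<n/2$ total $O(4^{-n})$, so
$$\Delta(y_k)\le C\max_{n/2\le j\le n}\Delta(y'_j)+O(n^{-2}).\tag{16}$$
The players' copies together form a run of $\mathcal A_{m-1}$ on the same game. Player $i$'s copy can use the feedback of its iteration $j$ at its iteration $j'$ exactly when $2^j+d^i_{2^j}<2^{j'}$. Its delay is therefore
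$$\tilde d^{\,i}_j=\big\lfloor\log_2\big(1+2^{-j}d^i_{2^j}\big)\big\rfloor\le\log_2\big(1+D2^{(\alpha-1)j}\big).\tag{17}$$

*Linear delays.* For $\alpha=1$, (17) is at most $\log_2(1+D)$. The sublinear case with exponent $0$ gives $\Delta(y'_j)=O(j^{-2})$. By (16), $\Delta(y_k)=O(n^{-2})=O(1/\log^2k)$.

*Superlinear delays.* For $\alpha>1$, (17) is at most $\big(\log_2(1+D)+\alpha-1\big)j$. Since $m-1\ge1$, the linear case gives $\Delta(y'_j)=O(1/\log^2j)$. By (16), $\Delta(y_k)=O(1/\log^2n)=O(1/(\log\log k)^2)$.

*Convergence of the play.* Increasing $\alpha$ preserves Assumption 3, so assume $\alpha>1$. In $\mathcal A_2$, the copy $\mathcal A_1$ then has linearly bounded delays, and its own copy $\mathcal A_0$ has bounded delays. The gaps of their recommendations $y'_n$ and $y''_j$ therefore tend to zero.

If $k$ is not a power of two, then $x_k=y_k$. If $k=2^n$, then $x_k=y'_n$, unless $n=2^j$ with $j\ge1$, in which case $x_k=y''_j$. Hence $\Delta(x_k)\to0$. By compactness and continuity, the distance from $x_k$ to the NE set tends to zero. ∎

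### D. Proof of Theorem 3

Write $\pi=\pi_k\le k$. We take $J_i=\Phi=\sum_lf_l(x^l)$ for every $i$, where
$$f_i(x)=\frac L8\Big[(\zeta_1-r_i)^2+\sum_{j=1}^{\pi-1}(\zeta_{j+1}-\zeta_j)^2\Big],\qquad\zeta_j=\langle o^i_j,x\rangle,\qquad r_i=\frac{R_i}{2\sqrt\pi}.$$
The orthonormal vectors $o^i_1,\dots,o^i_\pi$ are chosen below.

The function $f_i$ is convex and $L$-smooth. Its value and gradient vanish at $r_i\sum_jo^i_j\in\mathcal X_i$, so $0\le f_i\le LR_i^2/2$ on $\mathcal X_i$. At any point with $\zeta_j=\dots=\zeta_\pi=0$, its gradient is determined by that point and $o^i_1,\dots,o^i_j$.

Call the iterations $t\le k$ with $t_j\le t<t_{j+1}$ *round $j$*. Since $t+\lfloor Dt^\alpha\rfloor$ is increasing, decisions in round $j$ use only feedback from earlier rounds.

We construct the vectors round by round. Once the actions of round $j$ are determined, choose a unit vector $o^i_j$ orthogonal to $o^i_1,\dots,o^i_{j-1}$ and to all actions of player $i$ in rounds $1,\dots,j$. For $j=\pi$, also make it orthogonal to $y^i_k$. These are at most $2k$ linear conditions, so such a vector exists. Later vectors will also be orthogonal to the actions of round $j$. The gradients of that round are thus already determined, and they agree with the final function.

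At $y^i_k$ we have $\zeta_\pi=0$, so the $\pi$ differences in $f_i$ sum to $-r_i$. Cauchy–Schwarz gives
$$f_i(y^i_k)\ge\frac{Lr_i^2}{8\pi}=\frac{LR_i^2}{32\pi^2}.$$
Summing over $i$ proves the lower bound.

It remains to bound $\pi_k$, using $t_{j+1}\ge t_j+Dt_j^\alpha$.

- If $\alpha<1$, then $t_{j+1}\le(D+2)t_j$. Concavity gives
$$t_{j+1}^{1-\alpha}-t_j^{1-\alpha}\ge(1-\alpha)D(t_j/t_{j+1})^\alpha\ge(1-\alpha)D(D+2)^{-\alpha},$$
so $\pi_k=O(k^{1-\alpha})$.
- If $\alpha=1$, then $t_j\ge(1+D)^{j-1}$, so $\pi_k=O(\log k)$.
- If $\alpha>1$, then $t_j\ge j$ implies $t_{j+1}\ge t_j^{(1+\alpha)/2}$ for all large $j$, so $\pi_k=O(\log\log k)$. ∎
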